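# Sample Size Thresholds for Fitting Option Prices by a Reweighted History

Claude

*Autonomous unpublished manuscript*

**Abstract** Belomestny, Ma and Härdle estimate the pricing kernel by reweighting a kernel density estimator, built on $n$ historical prices, to fit $m$ call prices. We ask how large $n$ must be for an exact fit to exist. We take i.i.d. observations, noise-free option prices, the two-sided exponential kernel with bandwidth $h\to0$, and regular densities that are positive on the strike range $[0,1]$. For equally spaced strikes there is a sharp threshold at $m\log m/\{\alpha(mh)p_*\}$, where $p_*$ is the minimum of the historical density on that range. The factor $1/\alpha$ equals $3/4$ without smoothing and always lies in $[0.65,0.75]$. For $h=0$ we also find the limit law, and show that the last obstruction is a call spread with holdings close to $(1,-4,6,-4,1)$. For i.i.d. strikes with a continuous density, smoothing changes the exponent: the required sample size has order $m^{3/2}$ if $h=0$ and $m^{5/4}$ if $h\ge1/m$, with explicit Fréchet limits.

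Key words: Empirical Pricing Kernel; Weighted Kernel Density; Positive Quadrature; Splines; Poisson Approximation

JEL classification: C14, G12, G13

## 1 Introduction

The pricing kernel is the ratio of the risk-neutral density $q$ to the historical density $p$. One way to estimate it is to keep the historical observations in place and adjust their probabilities to market prices. Stutzer (1996) did this by minimizing relative entropy, and Avellaneda et al. (2001) applied the idea to simulated paths. Belomestny, Ma and Härdle (2014) center a smoothing kernel at each observation and fit the weights to call prices under a Kullback-Leibler penalty. They use at least as many options as observations. This raises a question that comes before any choice of penalty: how long must the history be for some choice of weights to reproduce the prices?

In geometric terms, the price vector must lie in the convex hull of $n$ random vectors. Hayakawa, Lyons and Oberhauser (2023) showed that in dimension $d$ the median sample size needed for this lies between $1/(2D)$ and $(3d+1)/D$, where $D$ is the Tukey depth. For equally spaced strikes $D=O(1/m)$, so the upper bound is at best quadratic in $m$. The best general bound we know is due to Neumayer, Schäfer and Ullrich (2026). They prove that $134\gamma d\log(4d/\delta)$ random nodes carry an exact positive quadrature with probability at least $1-\delta$, where $\gamma$ bounds the ratio of the Lewis density to the sampling density. They also bound the weights on both sides. Their order is optimal for step functions, where the question is the coupon collector's problem of Erdős and Rényi (1961). These bounds do not locate the threshold for calls.

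We locate it for noise-free prices and the exponential kernel, under conditions (A1) and (A2) below. Take equally spaced strikes and no smoothing, and measure $n$ in units of $m\log m/p_*$. Every butterfly spread has paid off at least once by time $1/2$, and every interval between strikes has been visited by time $1$. An exact fit appears at time $3/4$. No vanishing bandwidth brings this below $0.65$. When the strikes are drawn at random, as in the simulation of Belomestny et al., the required history is polynomially longer, and smoothing shortens it by a factor of order $m^{1/4}$. None of these limits depends on $q$.

The constant for a grid comes from an extremal problem: on how small a set can a spline be negative if its integral is negative? Babenko (1984) solved the corresponding problem for trigonometric polynomials, and Arestov and Raevskaya (1997) treated algebraic polynomials. We solve it for linear splines and bound it for splines in tension. We also prove a stability estimate that does not depend on the length of the support, which reduces the global fitting problem to a local one.

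Section 2 sets up the problem and its dual. Section 3 contains the main theorems and their proofs. The lemmas they use are proved in Section 4, which also treats log-normal densities. Section 5 concludes.

## 2 Problem formulation

Let $X_1,X_2,\dots$ be i.i.d. with density $p$. The undiscounted price of a call with strike $z$ is
$$(Aq)(z)=\int(x-z)^+q(x)\,dx .$$
After an affine change of units, the strikes $Z_j$ lie in $[0,1]$. We assume throughout:

**(A1)** $p$ is positive and Lipschitz on a neighborhood of $[0,1]$.

**(A2)** $q$ is positive on $[0,1]$ and vanishes a.e. on $\{p=0\}$. Moreover $q\in C^2(\mathbb R)$, $q''$ is bounded, and $\int(1+|x|)(q+|q''|)\,dx<\infty$.

Let $K_h(x)=(2h)^{-1}e^{-|x|/h}$, and let $K_0$ be the unit mass at zero. For weights $w_i\ge0$ with $\sum_{i=1}^nw_i=1$, put
$$q_w(x)=\sum_{i=1}^nw_iK_h(x-X_i).$$
Equal weights give the usual estimator $p_n$ of $p$. The pricing kernel estimator is $q_w/p_n$, where for noise-free prices $w$ minimizes
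$$\frac1m\sum_j\{(Aq)(Z_j)-(Aq_w)(Z_j)\}^2+\lambda\sum_{i=1}^nw_i\log(nw_i).$$

Call $w$ an *exact fit* if the first sum vanishes, and define
$$N\stackrel{\rm def}{=}\min\{n:\text{an exact fit exists}\}.$$
The fitted prices converge to the true prices as $\lambda\downarrow0$ if and only if $n\ge N$.

Limits are taken as $m\to\infty$ with $h=h_m\to0$, and "w.h.p." means with probability tending to one. Put $p_*=\min_{[0,1]}p$. Fix $I=[-\eta,1+\eta]$, with $\eta>0$ so small that $p$ and $q$ are positive and Lipschitz near $I$. We write $\|u\|=\int_I|u|$, and $|E|$ for the Lebesgue measure of $E$.

### 2.1 Sample arbitrage

A portfolio of cash and calls has payoff $s(x)=\xi+\sum_j\xi_j(x-Z_j)^+$ and price $\int sq$. Its *smoothed payoff* is $u=K_h*s$. For $h>0$,
$$u(x)=s(x)+\frac h2\sum_j\xi_je^{-|x-Z_j|/h},\qquad u\in C^2,\qquad u-h^2u''=s. \tag{2.1}$$
Since $K_h*(q-h^2q'')=q$, the price is
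$$\int sq=\int u\,(q-h^2q''). \tag{2.2}$$

Call the portfolio *admissible* if $u(X_i)\ge0$ for all $i\le n$. An admissible portfolio with negative price is a *sample arbitrage*. The attainable price vectors form a polytope, so the separation theorem gives
$$N>n\iff\text{a sample arbitrage exists}. \tag{2.3}$$
This is the usual duality for positive quadrature; compare Mhaskar, Narcowich and Ward (2001).

### 2.2 An extremal problem

For $0\le t\le1$ and $0<\theta<\infty$ let
$$\phi_\theta(t)=\frac{\theta\sinh(t/\theta)-t}{2\{\cosh(1/\theta)-1\}},\qquad\phi_0(t)=0,\qquad\phi_\infty(t)=\frac{t^3}6 .$$
The map $\theta\mapsto\phi_\theta$ is continuous from $[0,\infty]$ to $C[0,1]$. Comparison of power series gives $0\le\phi_\theta(t)\le t^3/6$.

For a sequence $c=(c_j)_{j\in\mathbb Z}$ put $\Delta c_j=c_{j-1}-2c_j+c_{j+1}$ and
$$(S_\theta c)(j+t)=(1-t)c_j+tc_{j+1}+\phi_\theta(1-t)\Delta c_j+\phi_\theta(t)\Delta c_{j+1}. \tag{2.4}$$
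These are the splines in tension of Schweikert (1966). They are linear for $\theta=0$ and cubic for $\theta=\infty$.

We have $S_\theta c=\sum_jc_jB(\cdot-j)$, where $B$ is even, vanishes outside $[-2,2]$, and satisfies
$$B(t)=1-t-2\phi_\theta(1-t)+\phi_\theta(t),\qquad B(1+t)=\phi_\theta(1-t).$$
The integer translates of $B$ sum to one, so $\int B=1$. Also
$$B(t)\ge\tfrac23(1-t)\ge4B(1+t)\ge0,\qquad0\le t\le1. \tag{2.5}$$
Define
$$\alpha(\theta)\stackrel{\rm def}{=}\inf\Big\{|\{S_\theta c<0\}|:\ c\text{ finitely supported},\ \sum_jc_j<0\Big\}.$$

## 3 Main results

**Theorem 3.1.** *Assume (A1) and (A2). Let $Z_j=j/m$ for $0\le j\le m$, and let $0\le h\to0$. Then*
$$\frac{\alpha(mh)\,p_*\,N}{m\log m}\xrightarrow{P}1 .$$
*The function $\alpha$ is continuous on $[0,\infty]$, and $\alpha(0)=4/3<\alpha(\theta)\le20/13$ for every $\theta>0$.*

PROOF. The claims about $\alpha$ are Lemmas 4.4 and 4.5. Passing to a subsequence, we may assume that $mh\to\theta\in[0,\infty]$. Let $n=\lfloor t\,m\log m\rfloor$ with $t>0$ fixed.

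**i Lower bound**

Suppose that $t\alpha(\theta)p_*<1$. Choose a finitely supported $c$ with $\sum c_j<0$ and a closed interval $J\subset(0,1)$ such that the set $E=\{S_\theta c<0\}$ satisfies $t|E|\max_Jp<1$. By (4.1) below there is a fixed, finitely supported $c'$ with $\sum c_j'<0$ and $S_{mh}c'\ge S_\theta c$ for all large $m$.

For $j/m\in J$, the function $x\mapsto(S_{mh}c')(mx-j)$ is a smoothed payoff by Lemma 4.3. It is nonnegative outside $(j+E)/m$. By (2.2) its price is
$$m^{-1}\Big\{q(j/m)\sum_ic_i'+o(1)\Big\}<0 .$$

The interval $J$ contains of order $m$ disjoint sets $(j+E)/m$. Each is free of observations with probability at least $m^{-1+\varepsilon}$, for some $\varepsilon>0$. These events are pairwise negatively correlated, so by Chebyshev's inequality one of them occurs w.h.p. Then $N>n$ by (2.3).

**ii Upper bound**

Suppose that $t\alpha(\theta)p_*>1$. Choose $\beta<\alpha(\theta)$ and $\eta$ with $t\beta\min_Ip>1$. Take $\gamma$ from Lemma 4.5 with $\varepsilon=\{\alpha(\theta)-\beta\}/2$, and fix an integer $L\ge12/\gamma$.

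Between adjacent grid points, a smoothed payoff vanishes identically or has at most three zeros. Hence Lemma 4.2 shows that w.h.p. the following holds. Every admissible $u$ is negative on a set of measure less than $\beta/m$ in each subinterval of $I$ of length $(L+3)/m$.

Let $u$ be admissible, and write $u(y/m)=(S_{mh}c)(y)$ by Lemma 4.3. Take an integer $a$ with $[a-2,a+L+1]\subset mI$. Let $G_a=\{a,\dots,a+L-1\}$, and let $H_a$ consist of the three integers on each side of $G_a$. Define $c^a$ to be $c$ on $G_a$, $|c|$ on $H_a$, and zero elsewhere.

On each unit interval, (2.4) is a convex combination of four consecutive coefficients. Therefore $S_{mh}c^a\ge S_{mh}c$ on $[a-2,a+L+1]$, and $S_{mh}c^a\ge0$ elsewhere. Thus $S_{mh}c^a$ is negative on a set of measure less than $\beta$, and for large $m$ Lemma 4.5 gives
$$\sum_{G_a}c_j\ge\gamma\sum_{G_a}|c_j|-\sum_{H_a}|c_j|. \tag{3.1}$$

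Let $M=m^{-1}\sum|c_j|$, summed over the indices within distance $2$ of $mI$. Then $\|u\|\le M$. Multiply (3.1) by $q(a/m)/(Lm)$ and sum over $a$. Apart from boundedly many indices at the ends of $mI$, each $j$ lies in $L$ sets $G_a$ and in six sets $H_a$. The exceptional indices have $|c_j|=O(M)$ by Lemmas 4.1(a) and 4.3. Since $q$ is Lipschitz, we obtain
$$\int_Iuq=\frac1m\sum_jq(j/m)c_j+O(M/m)\ge\frac\gamma2M\min_Iq-O(M/m).$$
By Lemma 4.1(b), w.h.p. no admissible portfolio has negative price. Hence $N\le n$. $\square$

When the bandwidth is large compared with the strike spacing, existence is the only obstacle to consistency.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $mh\to\infty$. For every sequence $n=n_m$ and every $\varepsilon>0$, w.h.p. all exact fits satisfy $\sup_{[0,1]}|q_w/p_n-q/p|\le\varepsilon$.*

PROOF. By Theorem 3.1 we may assume that $n\ge m\log m/(2p_*)$, so that $nh/\log m\to\infty$. Both $\log q_w$ and $\log p_n$ are Lipschitz with constant $1/h$. An exact fit prices every butterfly correctly, so $q_w=q$ somewhere in each interval $[Z_{j-1},Z_{j+1}]$. Hence $q_w/q=1+O(1/(mh))$ on $[0,1]$. Bernstein's inequality and a union bound give $\max_j|p_n(Z_j)-p(Z_j)|=o_p(1)$, and the Lipschitz bound extends this to $[0,1]$. $\square$

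**Theorem 3.2.** *Assume (A1) and (A2). Let $Z_j=j/m$ for $0\le j\le m$, and let $h=0$. Put $\rho_j=np(Z_j)/m$ and*
$$\mu_{n,m}=\sum_{j=0}^m\sqrt{\pi\rho_j/3}\;e^{-4\rho_j/3}.$$
*Then $\sup_{n\ge1}|P(N\le n)-e^{-\mu_{n,m}}|\to0$. In particular, if $p$ is constant on $[0,1]$,*
$$P\Big(\frac{4p_*N}{3m}-\log m-\frac12\log\log m\le x\Big)\to\exp\Big(-\frac{\sqrt\pi}2e^{-x}\Big).$$
*For general $p$ and $n\sim\frac34m\log m/p_*$, w.h.p. either $N\le n$ or some sample arbitrage consists of calls at five consecutive strikes, held in the amounts $(1,-4,6,-4,1)+o(1)$.*

PROOF. Put $\rho_*=np_*/m$. If $\rho_*/\log m$ has a limit in $[0,\infty]$ other than $3/4$, then by Theorem 3.1 the quantities $P(N\le n)$ and $e^{-\mu_{n,m}}$ both tend to $0$ or both tend to $1$. We may therefore assume that $\rho_*\sim\frac34\log m$.

Let $a_j$ and $b_j$ be $m$ times the distances from $Z_j$ to the nearest observations on the left and right, truncated at $1$. Put
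$$a_j^*=1/a_j-1,\qquad b_j^*=1/b_j-1,\qquad\nu_j=\int(1-|mx-j|)^+q(x)\,dx .$$
Then $\nu_{j+1}/\nu_j=1+O(1/m)$. Call an index $j\in\{2,\dots,m-2\}$ *blocked* if
$$\nu_{j-1}a_j^*+\nu_{j+1}b_j^*<\nu_j. \tag{3.2}$$
In that case the payoff with values $a_j^*,-1,b_j^*$ at $Z_{j-1},Z_j,Z_{j+1}$, and zero outside $(Z_{j-2},Z_{j+2})$, is a sample arbitrage.

**i There are no other obstructions**

Call $j$ *wide* if $a_j+b_j>0.95$. W.h.p. no index within distance $5$ of $0$ or $m$ is wide. By Lemma 4.2 with $\eta$ small, w.h.p.
$$a_i+b_i+a_j+b_j<1.35\qquad\text{whenever }2\le|i-j|\le8. \tag{3.3}$$
Assume these events, and assume that no index is blocked.

Let $s$ be admissible and put $c_j=s(Z_j)$. Evaluating $s$ at the observations nearest to $Z_j$ gives
$$c_{j-1}^+\ge a_j^*c_j^-,\qquad c_{j+1}^+\ge b_j^*c_j^- .$$

Let each index $i$ divide the amount $\nu_ic_i^+$ between its two neighbors. The shares are equal, except near a wide index $j$. There $j\pm1$ give everything to $j$, while $j\pm3$ give three quarters to $j\pm2$ and one quarter to $j\pm4$. By (3.3), wide indices of the same parity are more than $8$ apart, so these rules do not interfere with each other.

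For large $m$, each $i\in\{1,\dots,m-1\}$ receives at least $\nu_ic_i^-$:

- If $i$ is wide, this holds because $i$ is not blocked.
- If $i$ is at distance $2$ or $4$ from a wide index, then $a_i+b_i<0.4$, so $a_i^*,b_i^*>3/2$. Its two shares add up to $3/4$, and $\frac34\cdot\frac32>1$.
- Otherwise both shares are $1/2$, and $\frac12(a_i^*+b_i^*)\ge2/(a_i+b_i)-1>1.1$.

Since $\nu_0,\nu_m=O(1/m)$, Lemma 4.1(c) now gives
$$\int sq\ge\nu_0c_0^++\nu_mc_m^++\sum_{i=1}^{m-1}\nu_ic_i\ge0 .$$
Thus, outside an event of probability $o(1)$, $N\le n$ holds if and only if no index is blocked.

**ii The number of blocked indices**

The event that no index is blocked is increasing in the sample. Replacing $n$ by $n\pm n^{2/3}$ changes $\mu_{n,m}$ by a factor $1+o(1)$. We may therefore replace the sample by a Poisson process with intensity $np$.

Then $a_j$ and $b_j$ are independent. Each has density $\{1+o(1)\}\rho_je^{-\rho_jt}$ on $(0,1)$ and an atom at $1$. Condition (3.2) reads $1/a_j+1/b_j<3+O(1/m)$, which forces $a_j,b_j>0.49$. The truncation at $1$ thus affects its probability by $O(e^{-1.49\rho_j})$. The term $O(1/m)$ amounts to changing $\rho_j$ by $o(1)$.

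Write $a_j=x+y$ and $b_j=x-y$. The inequality $1/a_j+1/b_j<3$ becomes $3x>1+\sqrt{1+9y^2}$. Integrating over $x$ and applying Laplace's method gives, uniformly in $j$,
$$P(j\text{ blocked})\sim\rho_j\int_{\mathbb R}\exp\Big\{-\frac{2\rho_j}3\big(1+\sqrt{1+9y^2}\big)\Big\}dy\sim\sqrt{\frac{\pi\rho_j}3}\,e^{-4\rho_j/3}.$$

The event for $j$ depends only on the points in $(Z_{j-1},Z_{j+1})$. If $j$ and $j+1$ are both blocked, a fixed set of measure $1.96/m$ contains no point. Lemma 4.7 therefore applies with error $O(me^{-1.96\rho_*})=o(1)$. This proves the approximation, and the Gumbel limit follows by substitution.

**iii The last arbitrage**

By Lemma 4.2, $\max_j(a_j+b_j)\le4/3+o_p(1)$. Together with (3.2), this forces $(a_j,b_j)=(2/3,2/3)+o_p(1)$ uniformly over blocked $j$. The arbitrage defined after (3.2) then has values close to $(1/2,-1,1/2)$. Its call holdings are proportional to the second differences of these values, which gives the last claim. $\square$

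**Theorem 3.3.** *Assume (A1) and (A2). Let $Z_1,\dots,Z_m$ be i.i.d., independent of the observations, with a continuous density $g$ on $[0,1]$. Suppose that either $h=0$ and $k=2$, or $1/m\le h\to0$ and $k=4$. Then for every $x>0$,*
$$P\big(N\le x\,m^{1+1/k}\big)\to\exp\Big(-x^{-k}\int_0^1\frac{g^{k+1}}{p^k}\Big).$$

PROOF. Let $n=\lfloor xm^{1+1/k}\rfloor$ and $\mu=x^{-k}\int_0^1g^{k+1}p^{-k}$. The strikes divide $I$ into *cells*. For $0\le\zeta<1/2$, let $D_\zeta$ count the intervals $[z,z+\ell]$ spanned by $k+1$ consecutive strikes for which $[z+\zeta\ell,z+(1-\zeta)\ell]$ contains no observation.

We use the fact that w.h.p. every subinterval of $I$ of length $C(\log m)/n$ contains an observation, for a suitable constant $C$.

**i Counting clusters of strikes**

Integrate over the two extreme strikes and substitute $\ell=t/n$. Dominated convergence gives
$$ED_\zeta\to x^{-k}\int_0^1g(z)^{k+1}\int_0^\infty\frac{t^{k-1}}{(k-1)!}e^{-(1-2\zeta)p(z)t}\,dt\,dz=\frac\mu{(1-2\zeta)^k}. \tag{3.4}$$

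Next we show that $P(D_0=0)\to e^{-\mu}$. This event is increasing in the observations and decreasing in the strikes, so we may replace both by Poisson processes. Condition on their union in $[0,1]$. Its points are then strikes independently, with probabilities
$$\frac{mg}{mg+np}=\frac mn\Big\{\frac gp+o(1)\Big\},$$
and $D_0$ counts runs of $k+1$ strikes. By the law of large numbers, the conditional mean of $D_0$ tends to $\mu$ in probability. The error in Lemma 4.7 is $O_p\{n(m/n)^{k+2}\}=o_p(1)$, which proves the claim.

If $D_0>0$, take the function $U$ of Lemma 4.6(a) on an interval counted by $D_0$. Then $-U$ is admissible and has negative price by (2.2). Thus $\limsup P(N\le n)\le e^{-\mu}$.

**ii Bounds on long cells**

Fix $\zeta>0$, assume that $D_\zeta=0$, and let $u$ be admissible. Let $F$ be an interval inside a cell, with $|F|\le h$ if $h>0$. Then
$$\sup_F|u^{(i)}|\le C|F|^{-i-1}\int_F|u|,\qquad i=0,1,2. \tag{3.5}$$
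For $h=0$ this is clear. For $h>0$, rescale $F$ to $[0,1]$. Then $u$ lies in the span of $1,t,\phi_\theta(t),\phi_\theta(1-t)$ with $\theta=h/|F|$. This basis varies continuously in $C^2$ over the compact range $\theta\in[1,\infty]$, which gives (3.5).

Call a cell *long* if its length is at least $\sigma=(\log m)^2/n$, and *short* otherwise. Cut the long cells into intervals $F$ with lengths in $[\sigma,2\sigma]$. Each point of $F$ is within $C(\log m)/n$ of an observation in $F$. So (3.5) with $i=1$ gives
$$\int_Fu^-\le\frac C{\log m}\int_F|u| .$$

**iii Bounds on short cells**

W.h.p. no $k+2$ strikes lie within distance $\sigma(1+\log m)^k$ of each other, since the expected number of such sets is at most $m^{-1/k+o(1)}$.

Start with $G$ equal to a short cell. As long as an adjacent cell is shorter than $|G|\log m$, add it to $G$. The two end cells are never added, and by the preceding remark the process stops with at most $k$ cells. The final $G$ is flanked by intervals $F,F'$ of length $|G|\log m$, each inside one cell. This length is $o(1/m)$.

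By (3.5) and $D_\zeta=0$, Lemma 4.6(b) applies with $M=C(|G|\log m)^{-1}\int_{F\cup F'}|u|$. Hence
$$\int_Gu^-\le\frac{C\zeta^{-4}}{\log m}\int_{F\cup F'}|u| .$$
Each cell serves as a flank for at most $2k$ short cells.

Summing over all cells gives $\int_Iu^-=o(1)\|u\|$, and so $\int_Iuq\ge\{\min_Iq-o(1)\}\|u\|$. By Lemma 4.1(b), w.h.p. $D_\zeta=0$ implies $N\le n$. Since $D_0\le D_\zeta$,
$$P(N\le n)\ge P(D_0=0)-E(D_\zeta-D_0)-o(1).$$
Now use (3.4) and let $\zeta\downarrow0$. $\square$

## 4 Auxiliary results

**Lemma 4.1.** *Let $n\to\infty$ and $h\to0$. The following hold uniformly over admissible portfolios with strikes in $[0,1]$.*

*(a) $|u|+|s|\le C\|u\|$ within distance $\eta/2$ of the endpoints of $I$.*

*(b) $\int sq\ge\int_Iuq-o_p(1)\|u\|$.*

*(c) If $h=0$, then w.h.p. $\int_{\mathbb R\setminus[0,1]}sq\ge C^{-1}\{|s(0)|+|s(1)|\}$.*

PROOF. We treat the right tail, as the left is analogous. On $[1,\infty)$ the function $s$ is affine and $u=s+be^{-(x-1)/h}$, with the last term absent if $h=0$. Put $T=|s(1)|+|s'(1+)|$. Integration over $[1+\eta/2,1+\eta]$ and over $[1,1+h]$ gives
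$$T\le C\big(\|u\|+|b|he^{-\eta/(2h)}\big),\qquad|b|h\le C(\|u\|+hT).$$
Hence $T+|b|h\le C\|u\|$ for small $h$. It follows that $|u-s|=o(1)\|u\|$ on $[1+\eta/2,\infty)$, which gives (a). It also follows that $\int|uq''|\le C\|u\|$, so $\int sq=\int uq+O(h^2)\|u\|$ by (2.2).

At the observations in $[1+\eta,\infty)$ we have $s\ge-o(1)\|u\|$. Since $s$ is affine, the same bound holds for $s$ and for $u$ on their convex hull. The rest $R$ of this half-line satisfies $\int_Rp=o_p(1)$, and therefore $\int_R(1+|x|)q=o_p(1)$ by (A2). This proves (b).

For $h=0$ the same argument gives $\int_1^\infty s^-q=o_p(1)T$, while $\int_1^\infty|s|q\ge T/C$. This proves (c). $\square$

**Lemma 4.2.** *Fix $L,r,\beta>0$ with $\liminf\beta n\min_Ip/(m\log m)>1$. W.h.p. every subset of $I$ with at most $r$ components, diameter at most $L/m$ and measure at least $\beta/m$ contains an observation.*

PROOF. Cut $I$ into intervals of length $\varepsilon/m$. Each such set contains a union of these intervals with measure at least $(\beta-2r\varepsilon)/m$. There are $O(m)$ unions of diameter at most $L/m$. For small $\varepsilon$, each union of that measure is free of observations with probability $o(1/m)$. $\square$

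The next lemma is the standard B-spline representation, in the form needed above.

**Lemma 4.3.** *Let $Z_j=j/m$ and $\theta=mh$. Every smoothed payoff satisfies $u(y/m)=(S_\theta c)(y)$ for a sequence with $c_j$ between $u(j/m)$ and $s(j/m)$. Conversely, if $c$ is supported in $\{2,\dots,m-2\}$, then $(S_\theta c)(mx)$ is a smoothed payoff.*

PROOF. The case $\theta=0$ is clear. Otherwise use the variable $y$ and put
$$d_j=u''(j)/\phi_\theta''(1),\qquad c_j=u(j)-d_j\phi_\theta(1).$$
Between integers, $v=u''$ solves $\theta^2v''=v$. Hence (2.4) holds with $d$ in place of $\Delta c$. Since $\phi_\theta'(0)=0$ and $\phi_\theta'(1)=1/2$, continuity of $u'$ is equivalent to $d=\Delta c$. The location of $c_j$ follows from $\theta^2u''=u-s$ and $0\le\phi_\theta(1)/\phi_\theta''(1)\le\theta^2$.

Conversely, $u=S_\theta c$ is $C^2$, and $s=u-\theta^2u''$ is continuous, piecewise affine and supported in $[0,m]$. So $s$ is a payoff, and $K_\theta*s=u$. $\square$

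**Lemma 4.4.** *We have $\alpha(0)=4/3$, and $4/3<\alpha(\theta)\le20/13$ for $0<\theta\le\infty$.*

PROOF. For the upper bounds take $(c_{-1},c_0,c_1)=(1,-2,1)$. For $10/13\le t\le1$,
$$S_\theta c(t)=3t-2+6\phi_\theta(1-t)-4\phi_\theta(t)\ge3t-2-\tfrac23t^3>0 .$$
For $0\le t\le1$ we have $S_\theta c(1+t)\ge1-t-4\phi_\theta(1-t)\ge2B(1+t)$, and $S_\theta c\ge0$ on $[2,\infty)$. So for small $\varepsilon>0$, the function $S_\theta c-\varepsilon B$ is negative only inside $[-10/13,10/13]$. For $\theta=0$ its negative set has measure $4/3+O(\varepsilon)$.

For the lower bounds let $\sum c_j<0$, and wind $c$ around a circle of length three:
$$\tilde c_j=\sum_ic_{j+3i}-\frac13\sum_ic_i .$$
If $S_\theta\tilde c(y)\le0$, then $S_\theta c(y+3i)<0$ for some $i$. It therefore suffices to bound $V(\tilde c)=|\{S_\theta\tilde c\le0\}\cap[0,3]|$ from below. We may assume that $\tilde c\ne0$.

The sequence $\tilde c$ has period three and mean zero, so $\Delta\tilde c=-3\tilde c$. Hence
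$$S_\theta\tilde c(j+t)=\tilde c_j\psi(1-t)+\tilde c_{j+1}\psi(t),\qquad\psi(t)=t-3\phi_\theta(t).$$
Here $\psi$ is concave and $t/2\le\psi(t)\le t$. Up to a shift and a positive factor there are two cases, each with $r+r'=1$.

First let $\tilde c=(r',-1,r)$ with $r,r'\ge0$. On $[0,1/2]$ the function $\psi(1-t)-\psi(t)$ is concave, because $\phi_\theta''$ is nondecreasing. It is nonnegative at both ends, and hence throughout. For $1/2\le t\le1/(1+r)$, concavity of $\psi$ gives
$$\psi(1-t)\ge\frac{1-t}t\,\psi(t)\ge r\psi(t).$$
Thus $V\ge1/(1+r)+1/(1+r')\ge4/3$. The last inequality is strict unless $r=1/2$. If $r=1/2$ and $\theta>0$, strict concavity gives $\psi(1/3)>\psi(2/3)/2$, and again $V>4/3$.

Now let $\tilde c=(-r',1,-r)$ with $r,r'>0$. The spline is negative on one whole unit interval. Also $\psi(t)\le r\psi(1-t)$ for $t\le r/(2+r)$. Hence
$$V\ge1+\frac r{2+r}+\frac{r'}{2+r'}>\frac43 .$$

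Finally, $S_\theta\tilde c$ has finitely many zeros in $[0,3]$, so $V$ is continuous on the compact set of normalized $\tilde c$. For $\theta>0$ its minimum therefore exceeds $4/3$. $\square$

**Lemma 4.5.** *For each $\varepsilon>0$ there is $\gamma>0$ such that, for all $\theta\in[0,\infty]$ and all finitely supported $c$,*
$$|\{S_\theta c<0\}|\le\alpha(\theta)-\varepsilon\quad\Longrightarrow\quad\sum_jc_j\ge\gamma\sum_j|c_j| .$$
*Moreover, $\alpha$ is continuous on $[0,\infty]$.*

PROOF. Normalize so that $\max_j|c_j|=|c_0|=1$. On $[-1,1]$, the function $S_\theta c$ has finitely many zeros and depends continuously on $(\theta,c_{-2},\dots,c_2)$. These parameters range over a compact set. Hence there is $\kappa=\kappa(\varepsilon)>0$ with
$$|\{|S_\theta c|\le\kappa\}\cap[-1,1]|<\varepsilon .$$

The spline $R=B-\frac14B(\cdot-1)-\frac14B(\cdot+1)$ is at most $1$. By (2.5) it is nonpositive outside $[-1,1]$. So $S_\theta c-\kappa R$ is negative on a set of measure less than $\alpha(\theta)$. Its coefficients must then have nonnegative sum, which means that $\sum c_j\ge\kappa/2$.

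For $|t|\le1/8$, (2.5) gives
$$\sum_j|S_\theta c(j+t)|\ge\{2B(t)-1\}\sum_j|c_j|\ge\frac16\sum_j|c_j| .$$
Integrate over $t$. Since $|S_\theta c|\le1$ and $\alpha(\theta)<2$,
$$\sum_jc_j=\int|S_\theta c|-2\int(S_\theta c)^-\ge\frac1{24}\sum_j|c_j|-4 .$$
The two bounds together give $\sum|c_j|\le24(1+8/\kappa)\sum c_j$, which is the first claim.

For continuity, suppose that $\sup|\phi_\theta-\phi_{\theta'}|\le\delta$. Then (2.4) gives
$$S_{\theta'}c'\ge S_\theta c,\qquad\text{where }c_j'=c_j+3\delta\sum_{|i-j|\le3}|c_i| . \tag{4.1}$$
If $|\{S_\theta c<0\}|\le\alpha(\theta')-\varepsilon$, the first claim applied to $c'$ yields
$$\sum_jc_j\ge\{\gamma(1-21\delta)-21\delta\}\sum_j|c_j| ,$$
which is nonnegative for small $\delta$. Thus $\alpha(\theta)\ge\alpha(\theta')-\varepsilon$, and the roles of $\theta$ and $\theta'$ can be exchanged. $\square$

**Lemma 4.6.** *Let $G$ be an interval of length $\ell$ spanned by at most $k+1$ consecutive strikes. Suppose that either $h=0$ and $k=2$, or $h\ge\ell$ and $k=4$.*

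*(a) If there are exactly $k+1$ strikes, some smoothed payoff $U\ge0$ with $\max U=1$ vanishes outside $G$.*

*(b) Let $u$ be a smoothed payoff with $|u^{(i)}|\le M\ell^{-i}$ at both ends of $G$ for $0\le i\le k-2$, and let $0<\zeta<1/2$. If there are exactly $k+1$ strikes, assume also that $u\ge0$ at some point of $G$ at distance at least $\zeta\ell$ from both ends. Then $u\ge-6M\zeta^{-4}$ on $G$.*

PROOF. For $h=0$ take $U$ to be the butterfly; then (b) follows by linear interpolation. Let $k=4$, and rescale so that $G=[0,1]$ and $h\ge1$.

Let $u$ satisfy the endpoint bounds, and suppose that $u>3M$ somewhere in $G$. Then $u'$ takes a value above $2M$ and later a value below $-2M$. Hence $v=u''$ takes, in order, a value above $M$, a negative value, and a value above $M$.

Away from the strikes held in the portfolio we have $h^2v''=v$, which excludes positive local maxima and negative local minima of $v$. So the portfolio holds three strikes interior to $G$ at which $v$ has signs $+,-,+$. Applying this to $\pm u$ gives
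$$|u|\le3M\text{ on }G\text{ if at most two interior strikes are held.} \tag{4.2}$$
This proves (b) when there are fewer than five strikes.

Now let the strikes be $0=z_0<\dots<z_4=1$. Choose $(\xi_j)\ne0$ with $\sum_j\xi_jf(z_j)=0$ for $f(z)=1,\ z,\ e^{z/h},\ e^{-z/h}$. By (2.1) the resulting smoothed payoff $U$ is nonzero and vanishes outside $G$. By the sign argument with $M=0$, it cannot take both signs. Normalizing gives (a), and $v=U''$ has signs $+,-,+$ at $z_1,z_2,z_3$.

The function $v$ is proportional to $\sinh(x/h)$ on $[0,z_1]$. It decreases on $[z_1,z_2]$, increases on $[z_2,z_3]$, and is positive on $[z_3,1)$. So $U$ is convex, then concave, then convex, and it increases up to its maximum point $x^*$, which lies in the concave part.

Let $t\le x\le x^*$ with $v(x)>0$. Since $y\le\sinh y\le\frac32y$ on $[0,1]$, we have $v(t)\ge\frac23(t/x)v(x)$. Integrating over $t$ gives $xU''(x)\le3U'(x)$. This inequality is trivial where $v(x)\le0$, so it holds on all of $[0,x^*]$.

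A second integration gives $xU'\le4U$, and hence $U(x)\ge x^4$ on $[0,x^*]$. The same argument from the right shows that $U\ge\zeta^4$ on $[\zeta,1-\zeta]$.

By (4.2) with $M=0$, we have $\xi_2\ne0$. Choose $b$ so that $u-bU$ holds no call at $z_2$. Then $|u-bU|\le3M$ on $G$, again by (4.2). At the point where $u\ge0$ this gives $b\ge-3M\zeta^{-4}$, and (b) follows. $\square$

**Lemma 4.7.** *Let $W$ be a finite sum of indicators $\chi_i$, each independent of $\{\chi_j:|j-i|>r\}$. Then*
$$|P(W=0)-e^{-EW}|\le\sum_{|i-j|\le r}E\chi_i\,E\chi_j+\sum_{0<|i-j|\le r}E\chi_i\chi_j .$$

This is a special case of Theorem 1 of Arratia, Goldstein and Gordon (1989).

### 4.1 The threshold for log-normals

Let $p$ and $q$ be log-normal, with a strike range that is a compact interval in $(0,\infty)$. After rescaling, (A1) and (A2) hold. Suppose that $p(0)\ne p(1)$. Then $p_*$ is attained at exactly one endpoint, where $\kappa=|p'|/p>0$.

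Take equally spaced strikes and $h=0$. For $T=4np_*/(3m)\sim\log m$, the sum in Theorem 3.2 is asymptotically geometric:
$$\mu_{n,m}\sim\frac{\sqrt{\pi T}}2\,e^{-T}\,\frac m{\kappa T}.$$
Therefore
$$P\Big(\frac{4p_*N}{3m}-\log m+\frac12\log\log m\le x\Big)\to\exp\Big(-\frac{\sqrt\pi}{2\kappa}e^{-x}\Big).$$
The second-order term has the opposite sign from the case of constant $p$. The parameters of $q$ do not appear.

## 5 Conclusions

Under (A1) and (A2), and in the regimes studied here, the history needed for an exact fit is governed by the historical density, the strike design and the bandwidth. On a grid, smoothing with the exponential kernel asymptotically saves less than 14 percent of the sample. At random strikes it changes the exponent from $3/2$ to $5/4$.

We have not found a closed form for $\alpha(\theta)$ when $\theta>0$, or the limit law on a grid when $h>0$. Random strikes with $0<h<1/m$ are not covered. Neither are noisy quotes, nor the Gaussian kernel used in the numerical work of Belomestny et al.
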